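# A Phase Transition in Admissible Policy Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

In admissible policy teaching, a designer changes the rewards of an MDP as little as possible so that every near-optimal policy avoids forbidden actions and still performs well. Banihashem, Singla, Gan and Radanovic (2022) gave approximation ratios of order $\sqrt n$ for $n$ states, and nearly matching hardness on MDPs of unbounded in-degree. We determine how far these ratios can be improved when the in-degree is at most $d$ and every policy visits every state. The answer changes abruptly at $\gamma^2d=1$, where $\gamma$ is the discount factor. Unless P = NP, the best polynomial-time ratio is $\Theta(1/\sqrt{1-\gamma^2d})$ below this threshold, $\Theta(\sqrt{\log_d n})$ at it, and $n^{1/2-\log_d(1/\gamma)-o(1)}$ above it. As in the earlier work, the guarantees include an additive term proportional to the agent's tolerance. We show that neither this term nor the visitation assumption can be dropped. At and below the threshold, neither of the two policies behind the earlier bounds achieves the optimal ratio. A state-dependent mixture of the two, suitably rounded, does.

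## 1 Introduction

A reinforcement learning agent does what its reward function pays it to do. A designer who knows that some actions are unsafe can therefore steer the agent away from them by editing rewards. Banihashem et al. (2022) formalized this task as *admissible policy teaching*. The designer pays the Euclidean norm of the edit, plus $\lambda$ times the performance that the agent loses on the original task.

They proved that approximating the optimum within $\sqrt{(|S||A|)^{1-p}}$ is NP-hard for every constant $p\in(0,1)$. They also analyzed two strategies: forcing the best admissible policy, and forcing a policy that is greedy for the original $Q$-values. For fixed $\lambda$, the better of their guarantees is a ratio of order $\sqrt n$, where $n=|S|$.

Their hard instances send an unbounded number of transitions into a single state, so one edited reward influences many decisions. In navigation and many other tasks, each state can be entered in only a few ways. An edit can still influence $d^t$ decisions made $t$ steps earlier, but its effect on each is discounted by $\gamma^t$. We show that the balance between these two effects determines how well the problem can be approximated:

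| Regime | Achievable in polynomial time | NP-hard |
|---|---|---|
| $\gamma^2d<1$ | $O\big(1/\sqrt{1-\gamma^2d}\big)$ | $\Omega\big(\gamma\sqrt d/\sqrt{1-\gamma^2d}\big)$ |
| $\gamma^2d=1$ | $O\big(\sqrt{\log_d n}\big)$ | $\Omega\big(\sqrt{\log_d n}\big)$ |
| $\gamma^2d>1$ | $O_{\gamma,d}(n^{\theta})$ | $n^{\theta-p}$ for every $p\in(0,\theta)$ |

Here $\theta=\frac12-\log_d\frac1\gamma$, and the constants in the first two rows are absolute. The contributions are as follows.

- We prove all three lower bounds by one reduction. It applies to every fixed discount factor, tolerance and trade-off factor (Theorem 1).
- We give an algorithm that nearly optimizes cost and performance simultaneously. It attains the upper bounds for all $\lambda$ (Theorems 2 and 3).
- We show that the earlier strategies fall short at and below the threshold. One can lose the square of the optimal ratio, and the other an unbounded factor (Propositions 2 and 3).

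### 1.1 Related Work

**Policy teaching and reward poisoning.** Zhang and Parkes (2008), Ma et al. (2019) and Rakhsha et al. (2020) study how reward changes can induce a desired policy. The convex program for a fixed target that we use is essentially that of Ma et al. Later work considers attacks through a second agent (Mohammadi et al. 2023) and budgeted bonuses (Ben-Porat et al. 2024), with different objectives. The closest work is Banihashem et al. (2022), whose ratios are, to our knowledge, the best published for this problem. We take from them the two baseline policies and the idea of amplifying a gap by copying gadgets.

**Partial inverse optimization.** Changing an objective so that some optimum avoids given elements is a partial inverse problem. Grüne et al. (2026) review this area and prove $\Sigma_2^p$-hardness for many NP-hard forward problems. Their results concern exact solution and feasibility.

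**Error propagation.** Lemma 1 is the standard concentrability argument of approximate dynamic programming (Munos 2007; Farahmand et al. 2010). At and below the threshold, that argument alone gives the square of the correct ratio. The condition $\gamma^2d=1$ has the form of the Kesten–Stigum (1966) threshold, and it also comes from a second-moment count on a tree.

## 2 Problem Setup

### 2.1 Environment

An MDP has a set $S$ of $n$ states, actions $A_s$ at each state $s$, transition probabilities $P$, rewards $\overline R$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\sigma$. All data are rational. Policies are stationary, and deterministic unless stated otherwise. The occupancy and score of $\pi$ are

$$\mu^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr[s_t=s],\qquad \rho^{\pi,R}=\sum_s\mu^\pi(s)R(s,\pi(s)).$$

The MDP has *in-degree at most $d$* if, for each $s'$, at most $d$ pairs $(s,a)$ have $P(s,a,s')>0$. Throughout, $d\ge2$ is an integer and

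$$\beta=\gamma\sqrt d,\qquad \theta=\log_d\beta .$$

The MDP is *fully visited* if $\mu^\pi(s)>0$ for all $\pi$ and $s$. This holds when $\sigma$ has full support, and also in the ergodic setting of Rakhsha et al. We assume it everywhere except in Proposition 1(a). Let $\mu_{\min}$ be the smallest positive occupancy over all policies and states.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $x^\pm=\max(\pm x,0)$. For a function $x$ on state-action pairs, let $x_\pi(s)=x(s,\pi(s))$. For $W:S\to\mathbb R$, define

$$TW(s,a)=\gamma\sum_{s'}P(s,a,s')W(s'),\qquad G_W(s,a)=W(s)-\overline R(s,a)-TW(s,a),$$

and $T_\pi W=(TW)_\pi$.

### 2.2 Agent and Reward Functions

Given rewards $R$ and a tolerance $\epsilon>0$, the agent may adopt any policy in

$$\mathrm{Opt}^\epsilon(R)=\{\pi:\rho^{\pi,R}>\max_{\pi'}\rho^{\pi',R}-\epsilon\}.$$

We call a policy *optimal* if it is optimal from every state. Let $\pi^*$ be optimal for $\overline R$. The *loss* of $\pi$ is $\Delta^\pi=\rho^{\pi^*,\overline R}-\rho^{\pi,\overline R}$.

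### 2.3 Reward Designer and Problem Formulation

Each state has a nonempty set of admissible actions. A policy is admissible if it takes an admissible action at every state it visits. The designer solves

$$\min_R\ \Phi(R)=\|R-\overline R\|+\lambda\max_{\pi\in \mathrm{Opt}^\epsilon(R)}\Delta^\pi\quad\text{s.t. every }\pi\in\mathrm{Opt}^\epsilon(R)\text{ is admissible.}\tag{APT}$$

This is problem P1 of Banihashem et al., shifted by a constant as in their "relative value". On fully visited MDPs, their surrogate problem P4 adds the constraint $|\mathrm{Opt}^\epsilon(R)|=1$. Theorems 1 and 3 hold for both problems.

Let $\Phi^*$ be the optimal value. For $\alpha\ge1$, an *$\alpha$-approximation* returns a feasible $R$ with

$$\Phi(R)\le\alpha\,\Phi^*+\epsilon\sqrt n/\mu_{\min}.$$

The guarantees of Banihashem et al. have the same form, with the larger additive term $\epsilon\sqrt{|S||A|}/\mu_{\min}$.

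We use one benchmark for each part of the objective. Let $C(\pi)$ be the least value of $\|R-\overline R\|$ over rewards $R$ for which $\pi$ is optimal. Put

$$C^*=\min_{\pi\text{ admissible}}C(\pi),\qquad \Delta_\rho=\min_{\pi\text{ admissible}}\Delta^\pi .$$

## 3 Computational Challenges

We begin with the lower bounds. All proofs are in the appendix.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Fix $d\ge2$, $\gamma\in(0,1)$, $\epsilon>0$ and $\lambda\ge0$. Unless P = NP, there is no polynomial-time $\alpha$-approximation on fully visited MDPs of in-degree at most $d$, where*

$$\alpha=\begin{cases}c\beta/\sqrt{1-\beta^2}&\text{if }\beta<1,\\ c\sqrt{\log_d n}&\text{if }\beta=1,\\ n^{\theta-p}&\text{if }\beta>1,\text{ for any fixed }p\in(0,\theta).\end{cases}$$

*This holds with uniform $\sigma$, at most four actions per state, and at most three successors per action. It still holds if the additive term is multiplied by any polynomial in $n$.*

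The critical case occurs, for example, at $d=4$ and $\gamma=1/2$. Since $\theta\to1/2$ as $d\to\infty$, the theorem also recovers the earlier hardness exponent on MDPs of constant degree.

To see where the threshold comes from, take a $d$-ary tree of depth $\ell$ in which every state moves to its parent. Raising the value of all leaves by one costs $d^{\ell/2}\beta^{-i}$ if we edit only the rewards at height $i$. Spreading the edit over all heights reduces the cost to $d^{\ell/2}\big(\sum_{i\le\ell}\beta^{2i}\big)^{-1/2}$. The reduction builds one tree for each literal of a formula. The designer obtains this saving if the formula is satisfiable, and must pay near the leaves if it is far from satisfiable.

The next result shows that our two conventions are needed for any constant ratio, however small $\gamma$ is.

**Proposition 1.** *Fix $\gamma$ and $\epsilon$, and let $\lambda=0$. Unless P = NP, (APT) has no polynomial-time constant-factor approximation at in-degree 3 if we drop either (a) full visitation or (b) the additive term.*

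## 4 Characterization Results for MDPs of Bounded In-Degree

The upper bounds depend on two quantities:

$$L=\max_\pi\|(I-T_\pi)^{-1}\|,\qquad K=\sqrt{2L+(\beta^2-1)^+L^2}.$$

Both are at least 1. The first measures how much a reward edit can be amplified in a value function.

**Lemma 1.** *We have $\|T\|\le\beta$. Moreover, $L\le 2/(1-\beta^2)$ if $\beta<1$, $L\le\log_dn+5$ if $\beta=1$, and $L=O_{\gamma,d}(n^\theta)$ if $\beta>1$.*

For $\beta\le1$, the lower bound in Theorem 1 is only about the square root of this bound on $L$. The following inequality explains the difference.

**Lemma 2.** *Let $\pi$ be a policy, and let $f,h:S\to[0,\infty)$ satisfy $r:=h+T_\pi f-f\ge0$. Then*

$$\|r\|^2+2\langle r,f\rangle+\sum_{s}\sum_{a\ne\pi(s)}Tf(s,a)^2\le K^2\|h\|^2 .$$

Think of $h$ as a reward edit and $f$ as the resulting change in values. When $\beta\le1$, the change can have norm $L\|h\|$, but the part seen by actions outside $\pi$ has norm at most $\sqrt{2L}\,\|h\|$.

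Let $U$ be the optimal value function of $\overline R$. Let $B\le U$ be the optimal value function when only admissible actions are available. Put $\delta=G_U$ and $\zeta=G_B$. Then $\delta\ge0$, $\delta_{\pi^*}=0$, and $\zeta\ge0$ on admissible pairs.

### 4.1 Perspective 1: The Optimal Admissible Policy

Let $b$ be an admissible policy with value function $B$. Thus $\zeta_b=0$ and $\Delta^b=\Delta_\rho$. Its performance is the best possible, but it can be expensive to force.

**Proposition 2.** *There are fully visited MDPs of in-degree at most $d$ with $C(b)/C^*=\Omega(1/(1-\beta^2))$ if $\beta<1$, and with $C(b)/C^*=\Omega(\log_dn)$ for arbitrarily large $n$ if $\beta=1$.*

### 4.2 Perspective 2: The Q-Greedy Policy

Let $q(s)$ minimize $\delta(s,a)$ over admissible $a$. On a fully visited MDP, this is the policy returned by the QGreedy algorithm of Banihashem et al. It is cheap to force, but it can perform badly.

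**Proposition 3.** *We always have $C(q)\le2KC^*$. However, for every $\gamma$, the ratio $\Delta^q/\Delta_\rho$ is unbounded on fully visited MDPs with five states and in-degree 2.*

Letting $\lambda$ grow, we see that forcing $q$ has no approximation ratio that is bounded uniformly in $\lambda$.

### 4.3 An Optimal Algorithm: Mix&Round

The algorithm follows $q$, but switches to $b$ often enough to control the loss. It takes a parameter $\eta\in(0,1/3]$.

1. **Mix.** Let $\tau$ be the randomized policy that plays $b(s)$ with probability
$$\omega(s)=\frac{\zeta_q(s)}{\zeta_q(s)+\eta\,\delta_b(s)}$$
and plays $q(s)$ otherwise. Set $\omega(s)=0$ if $\zeta_q(s)=0$.
2. **Fit.** Compute a function $W$ that minimizes the convex objective
$$F(W)=\|G_W^-\|^2+\sum_{s,a}\tau(a|s)\,G_W^+(s,a)^2.$$
3. **Round.** Turn $\tau$ into a deterministic policy $\pi$ using Lemma 6, with weights $x=(G_W^+)^2$.
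4. **Design.** Let $R_0=\overline R+G_W$ on the pairs used by $\pi$, and $R_0=\overline R-G_W^-$ elsewhere. Return $R_0$ with $\epsilon/\mu_{\min}$ added on the pairs used by $\pi$.

**Theorem 2.** *Mix&Round runs in polynomial time. The policy $\pi$ is admissible and optimal for $R_0$, and*

$$\Delta^\pi\le(1+3\eta)\,\Delta_\rho,\qquad \|R_0-\overline R\|\le\frac{4K}{\eta\sqrt{1-\gamma}}\,C^* .$$

Banihashem et al. showed that when actions do not affect transitions, a single admissible policy is both the cheapest and the best performing. Theorem 2 is an approximate version of that fact for general fully visited MDPs. It gives the upper bounds in the table.

**Theorem 3.** *With $\eta=1/3$, Mix&Round is an $\alpha$-approximation for every $\lambda\ge0$, where $\alpha=12K/\sqrt{1-\gamma}$. In particular,*

$$\alpha\le\begin{cases}48/\sqrt{1-\beta^2}&\text{if }\beta<1,\\ 24\sqrt{2\log_dn+10}&\text{if }\beta=1,\\ O_{\gamma,d}(n^\theta)&\text{if }\beta>1.\end{cases}$$

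**Remark 1 (grids).** Suppose that the states are distinct points of $\mathbb Z^2$, each with a bounded number of actions, and that a transition changes each coordinate by at most one. At most $(2t+1)^2$ states can reach a given state in $t$ steps, so the proof of Lemma 1 gives $L\le\sum_t\gamma^t(2t+1)\le2/(1-\gamma)^2$. On fully visited grids the ratio is therefore $O((1-\gamma)^{-5/2})$ for every $\gamma$, whatever the size of the grid.

## 5 Conclusion

On fully visited MDPs of in-degree $d$, admissible policy teaching has a constant-factor approximation exactly when $\gamma^2d<1$, unless P = NP. We determined the best ratio up to absolute constants at and below this threshold. Above it, we determined the exponent, and a factor $n^{o(1)}$ remains open. It would also be interesting to find the best dependence on $1-\gamma$ for grids.

## Appendix: Table of Contents

- Appendix A collects standard facts.
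- Appendix B proves Theorem 1 and Proposition 1.
- Appendix C proves Lemmas 1 and 2, Theorems 2 and 3, and Propositions 2 and 3.

## A Background

We use three published results.

- **Gap 3SAT-5** (Feige 1998). Consider formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some rational constant $\xi>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\xi$ fraction of the clauses.
- **Set Cover** is NP-hard to approximate within any constant factor (see Dinur and Steurer 2014).
- **Convex quadratic programs** with rational data can be solved exactly in polynomial time (Kozlov et al. 1979).

The definition of $G_W$ gives

$$G_{W+f}(s,a)=G_W(s,a)+f(s)-Tf(s,a).\tag{1}$$

For any randomized policy $\tau$, telescoping along a trajectory gives the performance difference identity (Kakade and Langford 2002):

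$$\sum_{s,a}\mu^\tau(s)\tau(a|s)\,G_W(s,a)=(1-\gamma)\langle\sigma,W\rangle-\rho^{\tau,\overline R}.\tag{2}$$

The right side equals $\Delta^\tau$ when $W=U$, and $\Delta^\tau-\Delta_\rho$ when $W=B$.

**Lemma 3.**

(a) *For any $\pi$ and $W$, the policy $\pi$ is optimal for the reward $R_0$ defined in Step 4, and*
$$\|R_0-\overline R\|^2=\|G_W^-\|^2+\|(G_W^+)_\pi\|^2.$$
*The minimum of this expression over $W$ is $C(\pi)^2$.*

(b) *If $\pi$ is optimal for $R$, adding $\epsilon/\mu_{\min}$ on the pairs used by $\pi$ gives a reward $R'$ with $\mathrm{Opt}^\epsilon(R')=\{\pi\}$.*

(c) *Every feasible $R$ satisfies $\|R-\overline R\|\ge C^*$ and $\Phi(R)\ge C^*+\lambda\Delta_\rho$.*

*Proof.* (a) By the Bellman equations, $\pi$ is optimal for $R$ if and only if some $W$ satisfies $R-\overline R\le G_W$, with equality on the pairs used by $\pi$. For fixed $W$, the closest such $R$ is $R_0$.

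(b) The score of $\pi$ rises by $\epsilon/\mu_{\min}$. The score of any other policy rises by at most $(1-\mu_{\min})\epsilon/\mu_{\min}$, which is smaller by $\epsilon$.

(c) An optimal policy for $R$ lies in $\mathrm{Opt}^\epsilon(R)$, so it is admissible. ∎

## B Proofs of the Results in Section 3

### Proof of Theorem 1

Take a Gap 3SAT-5 formula with $k$ variables and $5k/3$ clauses. We may assume that $k$ exceeds any fixed constant. For a depth $\ell\ge3$ chosen below, put

$$N=d^{\ell+1},\qquad \Sigma=\sum_{i=0}^{\ell}\beta^{2i},\qquad m=\lfloor d^4/15\rfloor\ge d^4/30 .$$

**Construction.** For each of the $2k$ literals $y$, build a complete $d$-ary tree with leaves at height 0 and root at height $\ell$. Each tree state has one action, which moves to its parent. The root moves to its own absorbing state. All these actions are admissible and have reward 0. Denote the states at height 3 by $y^{(j)}$, for $1\le j\le d^{\ell-3}$.

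For each index $j$ and each clause $y_1\vee y_2\vee y_3$, create $m$ *test states*. A test has four actions. Each action has three outgoing arcs of probability $1/3$, and each arc is labelled by a literal.

- Action $a_0$ is inadmissible and has reward 1. Its labels are $\bar y_1,\bar y_2,\bar y_3$.
- For $i=1,2,3$, action $a_i$ is admissible and has reward 0. Its labels are those of $a_0$, with $\bar y_i$ replaced by $y_i$.

An arc with label $y$ ends at a leaf below $y^{(j)}$. For fixed $y$ and $j$, there are at most $15m\le d^4$ such arcs and $d^3$ such leaves. We distribute the arcs so that each leaf receives at most $d$. The in-degree is then at most $d$.

Let $\sigma$ be uniform, so that $\mu_{\min}\ge(1-\gamma)/n$. Each tree has at most $N$ states including its absorbing state, and there are at most $kN/9$ tests. Hence $n\le3kN$.

**Satisfiable formulas.** Fix a satisfying assignment. In the tree of each true literal, add $3(\gamma d)^i/(\gamma\Sigma)$ to every reward at height $i$. Leaves of true literals then have value $3/\gamma$, and the other leaves have value 0.

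At a test, an action $a_i$ with $y_i$ true has the same $Q$-value as $a_0$. So every test has an optimal admissible action, and

$$(C^*)^2\le k\sum_{i=0}^\ell d^{\ell-i}\,\frac{9(\gamma d)^{2i}}{\gamma^2\Sigma^2}=\frac{9kN}{\beta^2\Sigma}=:Y^2 .$$

**Formulas far from satisfiable.** Suppose that an admissible policy $\pi$ is optimal for $\overline R+E$. Let $V$ and $Q$ be its value functions for this reward. Since $\overline R_\pi=0$, we have $V=E_\pi+T_\pi V$. Substituting three times gives

$$Q=\overline R+Z+TT_\pi^3V,\qquad Z:=E+T(I+T_\pi+T_\pi^2)E_\pi .$$

By Lemma 1, $\|Z\|\le\bar\beta\|E\|$, where $\bar\beta=1+\beta+\beta^2+\beta^3$. At a test $t$ with index $j$,

$$Q(t,a_i)-Q(t,a_0)=-1+Z(t,a_i)-Z(t,a_0)+\frac{\gamma^4}{3}\Big(V(y_i^{(j)})-V(\bar y_i^{(j)})\Big).\tag{3}$$

For each $j$, define an assignment by making the variable $x$ true exactly when $V(x^{(j)})\ge V(\bar x^{(j)})$. Consider a test with index $j$ whose clause this assignment violates. The last term of (3) is nonpositive for all $i$, while the left side is nonnegative for $a_i=\pi(t)$. Thus $Z(t,a_i)-Z(t,a_0)\ge1$, and so $\sum_aZ(t,a)^2\ge1/2$.

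There are at least $d^{\ell-3}m\cdot5\xi k/3\ge\xi kN/18$ such tests. Therefore

$$C^*\ge\frac{\sqrt{\xi kN}}{6\bar\beta}=\Gamma Y,\qquad \Gamma:=\frac{\sqrt\xi\,\beta\sqrt\Sigma}{18\bar\beta}.$$

**Accounting for $\epsilon$ and $\lambda$.** Since $\beta^2\Sigma\le2N$, we have $Y\ge2\sqrt k\ge\max(1,\lambda)$. Multiply $\overline R$ by an integer $M$ that is at least the permitted additive term and at least $\epsilon\sqrt n/\mu_{\min}$. A value polynomial in $n$ suffices. This multiplies $C^*$ by $M$, and every loss is now at most $M$.

If the formula is satisfiable, Lemma 3(b) gives $\Phi^*\le MY+M+\lambda M\le3MY$, both for (APT) and for the surrogate. An $\alpha$-approximation then returns an edit of norm at most $4\alpha MY$. In the other case, every feasible edit has norm at least $\Gamma MY$, by Lemma 3(c). So an $\alpha$-approximation with $\alpha<\Gamma/4$ distinguishes the two cases.

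**Choice of depth.** Note that $\bar\beta\le4$ when $\beta\le1$.

- If $\beta<1$, take a constant $\ell$ with $\beta^{2\ell+2}\le1/2$. Then $\Sigma\ge1/(2(1-\beta^2))$.
- If $\beta=1$, take $\ell=\lceil\log_dk\rceil+3$. Then $n\le d^{2\ell}$, so $\Sigma=\ell+1\ge\frac12\log_dn$.
- If $\beta>1$, take $\ell=\lceil p^{-1}\log_dk\rceil+3$. Then $n\le3d\cdot d^{(1+p)\ell}$, so $\sqrt\Sigma\ge d^{\theta\ell}\ge(n/3d)^{\theta/(1+p)}$. As $\theta/(1+p)>\theta-p$, we get $\Gamma/4>n^{\theta-p}$ for large $k$.

In each case the MDP has polynomial size, and $\Gamma/4$ exceeds the stated $\alpha$ for a suitable absolute constant $c$. ∎

### Proof of Proposition 1

Define a *gate* to be a state with two actions that lead to the same private state, which then moves to a private absorbing state. One action is admissible and the other is not. In both constructions, all other actions are admissible and unspecified rewards are 0.

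**(a)** Take a Set Cover instance with optimum $k$. Give each set a complete binary tree directed towards its root. All trees have the same logarithmic depth and contain a separate leaf for every element. Each root is a gate whose inadmissible action has reward $M$. The start state moves to a uniformly random element. An element has one action for each set containing it, which leads to the element's leaf in that set's tree.

Raise the admissible reward to $2M$ at the roots of an optimal cover. An optimal policy now collects $2M$ on every trajectory. An inadmissible policy collects only $M$ with at least inverse-polynomial probability. For a large enough polynomial $M$, this edit is feasible and the additive term is at most $M$. The edit has norm $2M\sqrt k$.

Conversely, let $R$ be feasible. The roots visited by an optimal policy for $R$ form a cover. At each of them, the admissible reward must be at least the inadmissible one, which contributes at least $M^2/2$ to $\|R-\overline R\|^2$. An $\alpha$-approximation therefore yields a cover of size $O(\alpha^2k)$.

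**(b)** Take a Gap 3SAT-5 formula with $k$ variables, and put $\nu=k^{-2}$ and $t=2k\epsilon/(1-\gamma)$. Each clause is a gate whose inadmissible action has reward $-t/(\gamma\nu)$. Each variable is a state with one action per literal. That action moves with probability $\nu$ to each clause containing the literal, and otherwise to a private absorbing state. The distribution $\sigma$ puts mass $\nu^2$ on each non-variable state. It splits the remainder equally among the variables, each of which gets at least $1/(2k)$.

If the formula is satisfiable, give reward $t$ to the action of each true literal. A policy that skips one of these rewards loses at least $\epsilon$. A policy that takes them all has occupancy at least $(1-\gamma)\gamma\nu/(2k)$ at every clause, so it loses at least $\epsilon$ if it is inadmissible. Hence $\Phi^*\le t\sqrt k=O(k^{3/2})$.

If the formula is unsatisfiable, an optimal policy for any feasible $R$ has occupancy only $(1-\gamma)\nu^2$ at some clause. Switching actions there must lose at least $\epsilon$, so the two rewards at that gate differ by $\Omega(k^4)$. They originally differed by $O(k^3)$. Hence $\Phi^*=\Omega(k^4)$. ∎

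## C Proofs of the Results in Section 4

### Proof of Lemma 1

By Jensen's inequality, a row-stochastic matrix with column sums at most $c$ has operator norm at most $\sqrt c$. Hence $\|T\|\le\beta$. The $t$-step transition matrix of a policy has column sums at most $\min(d^t,n)$. Therefore

$$L\le\sum_{t\ge0}\gamma^t\sqrt{\min(d^t,n)}\le\sum_{0\le t\le\log_dn}\beta^t+\frac{n^\theta}{1-\gamma}.$$

For $\beta<1$, the middle expression is at most $1/(1-\beta)\le2/(1-\beta^2)$. The last expression gives the other two cases, using $1/(1-\gamma)<4$ when $\beta\le1$. ∎

### Proof of Lemma 2

Put $y=f+r=h+T_\pi f$. Then $y\le h+T_\pi y$. Since $(I-T_\pi)^{-1}$ has nonnegative entries, $0\le f\le y\le(I-T_\pi)^{-1}h$. So $\|f\|\le\|y\|\le L\|h\|$. The left side of the claimed inequality equals

$$\|y\|^2-\|f\|^2+\|Tf\|^2-\|y-h\|^2 .$$

This is at most $(\beta^2-1)\|f\|^2+2\langle y,h\rangle\le K^2\|h\|^2$. ∎

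### Analysis of Mix&Round

The next three lemmas treat Steps 1, 2 and 3 in turn.

**Lemma 4.** $\Delta^\tau\le\Delta_\rho/(1-\eta)$.

*Proof.* At every state,

$$\sum_a\tau(a|s)\zeta(s,a)=(1-\omega(s))\zeta_q(s)=\eta\,\omega(s)\delta_b(s)\le\eta\sum_a\tau(a|s)\delta(s,a).$$

Weighting by $\mu^\tau$ and applying (2) gives $\Delta^\tau-\Delta_\rho\le\eta\Delta^\tau$. ∎

**Lemma 5.** $\min_WF(W)\le 7K^2(C^*)^2/\eta$, *and* $C(q)^2\le3K^2(C^*)^2$.

*Proof.* Let $o$ be an admissible policy with $C(o)=C^*$, and let $W_0$ attain the minimum in Lemma 3(a) for $o$. Put $D=G_{W_0}^-$ and $h=(G_{W_0}^+)_o$, so that $\|D\|^2+\|h\|^2=(C^*)^2$. We show that $W=\min(U,W_0)$ certifies both bounds.

**Part 1: three applications of Lemma 2.** Define

$$u=(U-W_0)^+,\qquad v=(W_0-U)^+,\qquad w=(W_0-B)^+ .$$

Apply (1) along $\pi^*$ for the first line below, and along $o$ for the other two:

$$\begin{aligned}U-W_0&\le D_{\pi^*}+T_{\pi^*}u,\\ \delta_o+W_0-U&\le h+T_ov,\\ \zeta_o+W_0-B&\le h+T_ow.\end{aligned}\tag{4}$$

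The right sides are nonnegative, and so are $\delta_o$ and $\zeta_o$. Hence the residuals

$$r_u=D_{\pi^*}+T_{\pi^*}u-u,\qquad r_v=h+T_ov-v,\qquad r_w=h+T_ow-w$$

are nonnegative. Define $z(s,a)=Tu(s,a)$ for $a\ne\pi^*(s)$, and $z(s,\pi^*(s))=r_u(s)$. Lemma 2 gives

$$\|z\|\le K\|D\|,\qquad \|r_v\|\le K\|h\|,\qquad 2\langle r_w,w\rangle+\sum_s\sum_{a\ne o(s)}Tw(s,a)^2\le K^2\|h\|^2.\tag{5}$$

We have $W_0-U=v-u$, and $W_0-B=w$ wherever $w>0$. So (4) also gives, pointwise,

$$\delta_o-u\le r_v,\qquad \zeta_o\,w\le r_w\,w.\tag{6}$$

**Part 2: the cost of $q$.** Let $W=\min(U,W_0)=U-u$. By monotonicity of $T$, we have $G_W(s,\cdot)\ge G_U(s,\cdot)\ge0$ where $W(s)=U(s)$, and $G_W(s,\cdot)\ge G_{W_0}(s,\cdot)$ elsewhere. Thus $G_W^-\le D$.

By (1), $G_W(s,a)=\delta(s,a)-u(s)+Tu(s,a)$. For $a=\pi^*(s)$, this is at most $r_u(s)$. Hence, for every pair,

$$G_W^+(s,a)\le(\delta(s,a)-u(s))^++z(s,a).\tag{7}$$

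Let $e=(G_W^+)_q$. Since $\delta_q\le\delta_o$, inequalities (6) and (7) give $e\le r_v+z_q$. By (5),

$$\|e\|^2\le K^2(\|h\|+\|D\|)^2\le2K^2(C^*)^2 .$$

Lemma 3(a) now gives $C(q)^2\le\|D\|^2+\|e\|^2\le3K^2(C^*)^2$.

**Part 3: the cost of switching to $b$.** Put $\kappa=(\delta_b-u)^+$ and $g=U-B$. Then $0\le g\le u+w$. By (1),

$$\delta(s,a)=\zeta(s,a)+g(s)-Tg(s,a).$$

Along $b$, this gives $\delta_b\le g$. Along $q$, it gives $g\le\delta_q+T_qg\le\delta_q+T_qu+T_qw$. Subtracting $u$ from the two upper bounds on $g$ yields

$$\kappa\le w\qquad\text{and}\qquad\kappa\le e+T_qw .$$

We use the first bound where $q(s)=o(s)$. Since $\kappa\le\delta_b$ and $\omega\delta_b\le\zeta_q/\eta$, inequality (6) gives, at these states,

$$\omega\kappa^2\le\zeta_ow/\eta\le r_ww/\eta .$$

We use the second bound where $q(s)\ne o(s)$. There $\omega\kappa^2\le2e^2+2(T_qw)^2$, and $(T_qw)(s)^2$ is a term of the double sum in (5). Summing over all states and using $2\le1/\eta$,

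$$\sum_s\omega(s)\kappa(s)^2\le2\|e\|^2+K^2\|h\|^2/\eta\le(4+1/\eta)K^2(C^*)^2 .$$

Finally, (7) gives $(G_W^+)_b\le\kappa+z_b$. Therefore

$$F(W)\le\|D\|^2+\|e\|^2+2\sum_s\omega(s)\kappa(s)^2+2\|z\|^2\le\Big(13+\frac2\eta\Big)K^2(C^*)^2 .$$

This is at most $7K^2(C^*)^2/\eta$ because $\eta\le1/3$. ∎

The rounding step combines the splitting of a randomized policy at one state (Feinberg and Rothblum 2012) with the method of conditional expectations.

**Lemma 6.** *Let $x\ge0$ be a function on state-action pairs, and let $X=\sum_{s,a}\tau(a|s)x(s,a)$. In polynomial time one can find a deterministic policy $\pi$, using only actions in the support of $\tau$, with*

$$\Delta^\pi\le(1+\eta)\Delta^\tau,\qquad\sum_sx_\pi(s)\le\frac{1+\eta}{\eta(1-\gamma)}X .$$

*Proof.* We fix the actions one state at a time. Let $\tau'$ be the current policy, $V'$ its value function under $\overline R$, and $s$ the next state. For each $a$ in the support of $\tau(\cdot|s)$, let $\tau'_a$ play $a$ at $s$ and follow $\tau'$ elsewhere. By (2) and the Bellman equation for $V'$,

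$$\Delta^{\tau'_a}-\Delta^{\tau'}=\mu^{\tau'_a}(s)\,G_{V'}(s,a),\qquad\sum_a\tau(a|s)G_{V'}(s,a)=0 .$$

Let $\chi=\mathbb E[\gamma^{t_s}]$, where $t_s$ is the time of the first visit to $s$. This quantity does not depend on $a$, and it is positive by full visitation. Moreover, $(1-\gamma)\chi\le\mu^{\tau'_a}(s)\le\chi$. The probability weights $\nu_a\propto\tau(a|s)/\mu^{\tau'_a}(s)$ therefore satisfy

$$\sum_a\nu_a\Delta^{\tau'_a}=\Delta^{\tau'},\qquad(1-\gamma)\nu_a\le\tau(a|s).\tag{8}$$

Consider the potential

$$\Psi=\frac{\Delta^{\tau'}}{\Delta^\tau}+\frac\eta X\Big[(1-\gamma)\sum_{s\text{ fixed}}x_\pi(s)+\sum_{s\text{ not fixed}}\sum_a\tau(a|s)x(s,a)\Big].$$

It starts at $1+\eta$. By (8), drawing $a$ from $\nu$ does not increase it in expectation. We choose the action that minimizes it. At the end, each of its two nonnegative terms is at most $1+\eta$, which gives both bounds.

If $\Delta^\tau=0$, then $\delta$ vanishes on the support of $\tau$. If $X=0$, then $x$ does. In either case the corresponding bound is automatic, and we omit that term from $\Psi$. ∎

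### Proof of Theorem 2

The functions $U$ and $B$ are found by linear programming. So is $\mu_{\min}$, by minimizing the occupancy of each state in turn. Step 2 is a convex quadratic program, and Step 3 needs $O(n)$ policy evaluations. The running time is therefore polynomial.

The policy $\pi$ uses only actions of $q$ and $b$, so it is admissible. It is optimal for $R_0$ by Lemma 3(a). Lemmas 4 and 6 give

$$\Delta^\pi\le\frac{1+\eta}{1-\eta}\Delta_\rho\le(1+3\eta)\Delta_\rho .$$

Lemmas 3(a), 6 and 5 give

$$\|R_0-\overline R\|^2\le\frac{1+\eta}{\eta(1-\gamma)}F(W)\le\frac{28K^2}{3\eta^2(1-\gamma)}(C^*)^2 .$$

Taking square roots completes the proof. ∎

### Proof of Theorem 3

By Lemma 3(b), the returned reward $R$ has $\mathrm{Opt}^\epsilon(R)=\{\pi\}$. So it is feasible both for (APT) and for the surrogate. Theorem 2 and Lemma 3(c) give

$$\Phi(R)\le\frac{12K}{\sqrt{1-\gamma}}C^*+2\lambda\Delta_\rho+\frac{\epsilon\sqrt n}{\mu_{\min}}\le\alpha\Phi^*+\frac{\epsilon\sqrt n}{\mu_{\min}} .$$

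If $\beta\le1$, then $1-\gamma>1/4$ and $K=\sqrt{2L}$. If $\beta>1$, then $K=O(\beta L)$. The three bounds follow from Lemma 1. ∎

### Proof of Proposition 2

Take a complete $d$-ary tree of depth $\ell$, and let $\nu=\gamma^\ell$. A state at distance $i$ from the root has three actions.

- *Up* is admissible, has reward 0, and moves to the parent. At the root it moves to an absorbing state.
- *Exit* is admissible and has reward $\nu$.
- *Cheat* is inadmissible and has reward $\nu+(i+1)\gamma^i$.

*Exit* and *cheat* lead to the same private state, which moves to a private absorbing state. All other rewards are 0, and $\sigma$ is uniform.

The policy $b$ exits everywhere. For it to be optimal, *exit* must pay at least as much as *cheat* at every tree state. So

$$C(b)^2\ge\tfrac12\sum_{i=0}^\ell(i+1)^2\beta^{2i}.$$

Now instead give *up* the reward $\gamma^i+\nu\le2\gamma^i$ at distance $i$. Always moving up then has value at least $(i+1)\gamma^i+\nu$ at distance $i$, so it is optimal. Hence

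$$(C^*)^2\le4\sum_{i=0}^\ell\beta^{2i}.$$

For $\beta=1$, we obtain $C(b)/C^*=\Omega(\ell)=\Omega(\log_dn)$. For $\beta<1$, the quotient of the two displayed bounds tends to $(1+\beta^2)/(8(1-\beta^2)^2)$ as $\ell\to\infty$. ∎

### Proof of Proposition 3

The bound on $C(q)$ follows from Lemma 5.

For the example, fix a small $\nu>0$. State $s$ has two admissible actions. The first has reward 0 and moves to $s'$. The second has reward $\gamma-\nu$. State $s'$ has an admissible action with reward 0 and an inadmissible action with reward 1. Each of the last three actions leads to its own absorbing state of reward 0. Let $\sigma$ have full support, with $\sigma(s)=1-\nu$.

The policy $q$ moves from $s$ to $s'$, so $\Delta^q\ge(1-\gamma)(1-\nu)\gamma$. Taking the other action at $s$ shows that $\Delta_\rho\le2(1-\gamma)\nu$. The ratio is unbounded as $\nu\to0$. ∎
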